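\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Licl}{\mathcal{L}_{\mathrm{ICL}}}
\newcommand{\Ltr}{\mathcal{L}_{\mathrm{train}}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
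\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Softmax Attention Learns Normalized Gradient Descent:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax attention layer can carry out a step of normalized gradient descent on the classification data in its context. Zhang and Cao (2026) showed that training finds such a layer even when the supervision comes from ordinary gradient descent. In this work, we give a short, self-contained proof of their training theorem. We first show that the loss agrees, together with its derivatives, with a sum of two squares up to an error $\cO(1/d+d/n)$, where $d$ is the dimension and $n$ the context length. An invariant trapezoid and a $2\times2$ matrix identity then give all three conclusions: bounded iterates, a unique local minimizer at the predicted location, and linear convergence. The original theorem is the case $n=\Omega(d^2)$, and convergence already holds when $n$ is a large constant multiple of $d$.
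\end{abstract}

\section{Introduction}

Transformers can solve a new task from examples placed in their prompt, an ability known as in-context learning (ICL). One explanation is that the forward pass runs a learning algorithm on those examples. For linear regression, this view is supported by experiments \citep{garg}, by explicit constructions \citep{oswald}, and by training guarantees for linear attention \citep{zfb}.

\citet{zc} develop this view for classification with softmax attention. They observe that one layer can perform a step of normalized gradient descent (NGD) on the exponential loss. Their main theorem, stated in their Section~4.3, says that a layer trained to imitate an \emph{unnormalized} gradient step converges linearly to an NGD layer. Its proof expands the matrix gradients term by term and evaluates the pieces in eighteen expectation lemmas, using Laplace transforms and a sharp inverse-moment estimate. It continues with a two-phase induction, the Newton--Kantorovich theorem, and a Polyak--\L ojasiewicz (PL) inequality derived along a nullcline. We know of no other proof.

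In this work, we prove the same theorem from elementary calculus and one classical moment bound, whose proof is included. Our contributions are the following.
\begin{itemize}
\item We replace the eighteen expectation lemmas by one estimate (Lemma~\ref{lem:approx}). The residual is a rational function of sample means, and we replace these by their expectations \emph{before} squaring or differentiating. The only integral left to compute is a Gaussian moment generating function.
\item We shorten the optimization analysis. Four sign checks show that gradient descent preserves a trapezoid. Minimizing over this trapezoid produces a critical point, and one matrix identity gives its location, its uniqueness and the linear rate.
\item We obtain a somewhat more general statement at no extra cost. The context length may be linear in $d$, the learning rate need not shrink with $n$, and the teacher's step size and the feature variance may range over any bounded set.
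\end{itemize}

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\one=(1,1)^\top$, and $p=2/\pi$. The standard normal density and distribution function are $\phi$ and $\Phi$. The four $d\times d$ blocks of a matrix $\Vb\in\RR^{2d\times2d}$ are $\Vb_{11},\Vb_{12},\Vb_{21},\Vb_{22}$.

\section{Related works}

\noindent\textbf{In-context weight prediction.} The task of outputting a weight vector was introduced for regression by \citet{hwl}. The classification model and the theorem studied here are due to \citet{zc}. We use none of their lemmas, but we keep several of their ideas: the reduction to two scalars, the comparison with an approximate loss, the Taylor expansion in the overlap of two random directions, and the use of a PL inequality. Our sum of two squares is the leading part of their approximate loss, rescaled and with the squares completed.

\smallskip
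\noindent\textbf{Softmax attention with long prompts.} On an infinite Gaussian prompt, softmax attention is an affine map \citep{castin}, and \citet{gbb} treat Gaussian mixtures. Closest to our method, \citet{bb} transfer training guarantees from infinite to finite prompts through concentration of outputs and gradients. Their constants depend on $d$, and they compare limiting risks of gradient flows. The present theorem requires explicit dependence on $d$ and convergence of the iterates at a fixed $n$. A softmax average is also a self-normalized importance sampling estimator. Our treatment of the ratio is standard in that literature \citep{apss,djkw}, and we apply it to derivatives as well.

\smallskip
\noindent\textbf{Convergence of gradient descent.} The passage from a lower bound on the gradient to a PL inequality and a linear rate is classical; see \citet{kns}. Checking invariance on the boundary of a set goes back to \citet{nagumo}, and our symmetry argument is the one behind the principle of \citet{palais}. The slanted side of our trapezoid is suggested by the balancedness of factors in linear networks \citep{dhl}. It replaces a comparison of increments in the first phase of the induction of \citet{zc}.

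\section{Problem setups}

This section recalls the data, the model and the training procedure of \citet{zc}.

\begin{definition}\label{def:data}
Let $\sigma>0$. Draw $\bth^*,\bth_0$ uniformly from the unit sphere of $\RR^d$ and $\xb_1,\dots,\xb_n$ from $\mathcal N(\zero,\sigma^2\Ib_d)$, all independently. Put $y_i=\operatorname{sign}\la\xb_i,\bth^*\ra$ and $\zb_i=y_i\xb_i$. The in-context loss is $\Licl(\bth)=\frac1n\sum_{i=1}^n e^{-\la\zb_i,\bth\ra}$.
\end{definition}

\noindent\textbf{The attention layer.} The layer has parameters $\Vb,\Wb\in\RR^{2d\times2d}$ and computes
\[
\Zb_1=\Zb_0+\Vb\Zb_0\operatorname{softmax}(\Zb_0^\top\Wb\Zb_0),
\qquad
\Zb_0=\begin{bmatrix}\zb_1&\cdots&\zb_n&\zero\\ \zero&\cdots&\zero&\bth_0\end{bmatrix},
\]
where the softmax acts on columns and the last key is masked out. The prediction is the lower half of the last column of $\Zb_1$, namely
\begin{equation}\label{eq:output}
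\bth_1=\bth_0+\Vb_{21}\,\frac{\sum_i \exp(\zb_i^\top\Wb_{12}\bth_0)\,\zb_i}{\sum_i \exp(\zb_i^\top\Wb_{12}\bth_0)}.
\end{equation}
Call $(\Vb,\Wb)$ \emph{structured}, with coefficients $\Cb=(C_1,C_2)^\top$, if $\Vb_{21}=C_1\Ib_d$, $\Wb_{12}=-C_2\Ib_d$ and all other blocks vanish. In that case \eqref{eq:output} reads
\[
\bth_1=\bth_0-C_1\frac{(\nabla\Licl)(C_2\bth_0)}{\Licl(C_2\bth_0)}.
\]
For $C_1,C_2>0$, this is an NGD step of size $C_1/C_2$ on the features $C_2\xb_i$. A structured layer reads only the upper halves of the keys and values and leaves them unchanged, so looping it performs further NGD steps.

\smallskip
\noindent\textbf{Training with a gradient descent teacher.} Given $\alpha>0$, the target and the training loss are
\[
\bth_{\mathrm{GD}}=\bth_0-\alpha\nabla\Licl(\bth_0),\qquad
\Ltr(\Vb,\Wb)=\EE\|\bth_1-\bth_{\mathrm{GD}}\|^2 .
\]
The iterates $(\Vb^{(t)},\Wb^{(t)})$ are those of gradient descent on $\Ltr$ with learning rate $\eta$, started at zero. We write $\tL(\Cb)$ for the value of $\Ltr$ at the structured pair with coefficients $\Cb$.

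\section{Main results}

\subsection{Convergence of training to an NGD layer}

By rotational symmetry, training takes place in a plane.

\begin{lemma}\label{lem:structure}
Every pair $(\Vb^{(t)},\Wb^{(t)})$ is structured. With $h=\eta/d$, its coefficients obey
\begin{equation}\label{eq:gd}
\Cb^{(t+1)}=\Cb^{(t)}-h\nabla\tL(\Cb^{(t)}),\qquad \Cb^{(0)}=\zero.
\end{equation}
\end{lemma}

The main theorem describes \eqref{eq:gd} for every small $h$. Throughout, we set
\[
A=\alpha e^{\sigma^2/2},\qquad \epsilon=\frac1d+\frac dn .
\]

\begin{theorem}\label{thm:main}
For every $M\ge2$ there are $\epsilon_0,h_0,K>0$, depending only on $M$, such that the following holds whenever $\sigma\le M$, $A\le M$, $\epsilon\le\epsilon_0$ and $0<h\le h_0$.
\begin{enumerate}
\item \textbf{Bounded iterates.} Every iterate of \eqref{eq:gd} lies in $\cR_M=[0,MA]\times[0,M]$.
\item \textbf{Uniqueness and location of the minimizer.} Exactly one point $\Cb^*\in\cR_M$ is a local minimizer of $\tL$, and
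\[
\big\|\Cb^*-(A,1)^\top\big\|\le K\epsilon .
\]
\item \textbf{Linear rate.} There are $\mu_1,\mu_2>0$, depending only on $\alpha,\sigma,M$, such that for all $t\ge0$,
\begin{align*}
\tL(\Cb^{(t)})-\tL(\Cb^*)&\le(1-\mu_1h)^t\big(\tL(\Cb^{(0)})-\tL(\Cb^*)\big),\\
\|\Cb^{(t)}-\Cb^*\|&\le\mu_2(1-\mu_1h)^{t/2}\|\Cb^*\|.
\end{align*}
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} with $M=2$ contains the theorem of \citet{zc}, whose hypotheses are $n=\Omega(d^2)$, $\eta\le\cO(1/n)$ and $\alpha,\sigma\le\cO(1)$. Their proof uses the last condition in the form $\alpha\le1$, $\sigma^2\le1/(2\pi)$. It also takes $d$ large, for instance when it requires a quantity of order $1/d$ to be at most $1/2$ in the Newton--Kantorovich step.

To recover their statement, note that $M=2$ is admissible for all $\alpha,\sigma\le1$, since then $A\le\sqrt e<2$. The constants $\epsilon_0,h_0,K$ are then absolute. If $n=\Omega(d^2)$ and $\eta\le\cO(1/n)$, then $\epsilon=\cO(1/d)$ and our hypotheses hold for large $d$. We obtain their rectangle $[0,2\alpha e^{\sigma^2/2}]\times[0,2]$, their error $\cO(1/d)$, and their factor $1-\eta\mu_1/d$, with $\mu_1,\mu_2$ depending only on $\alpha$ and $\sigma$. For larger bounds on $\alpha$ and $\sigma$, the second and third conclusions persist. The rectangle in the first must then be allowed to grow, as Remark~\ref{rem:large} shows.

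\begin{remark}
\citet{zc} write \eqref{eq:gd} with $h=\eta$ in their main text, and the recursion in their appendix corresponds to $h=\eta/(2d)$. Theorem~\ref{thm:main} covers both conventions. In each case $\eta/(2d)\le h\le\eta$, so their rate follows after halving $\mu_1$.
\end{remark}

\subsection{Overview of the proof}

In the coordinates $a=C_1/A$ and $b=C_2$, the argument has three steps.

\smallskip
\noindent\textbf{Step 1.} For large $d$ and $n/d$, the residual $(\bth_1-\bth_{\mathrm{GD}})/(A\sigma)$ is close to $\sqrt p\,(a-1)\bth^*-\sigma(ab-1)\bth_0$, and these two directions are nearly orthogonal. The rescaled loss is therefore close to
\begin{equation}\label{eq:l0}
\ell_0(a,b,\sigma)=p(a-1)^2+\sigma^2(ab-1)^2,
\end{equation}
and the same is true of its derivatives (Lemmas~\ref{lem:approx} and~\ref{lem:grad}).

\smallskip
\noindent\textbf{Step 2.} The negative gradient points out of the square $[0,M]^2$ along the left part of its top side. Cutting off that corner leaves a trapezoid that gradient descent cannot leave (Lemma~\ref{lem:trap}).

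\smallskip
\noindent\textbf{Step 3.} Once a factor $\sigma^2a$ is removed from its second entry, the gradient of $\ell_0$ is an invertible matrix times $(a-1,b-1)^\top$. This bounds the distance to a critical point by the size of the gradient (Lemma~\ref{lem:eb}), and the theorem follows.

\smallskip
Complete proofs are given in Appendices~\ref{app:structure}--\ref{app:tech}.

\section{Conclusions and limitations}

This work derives the training theorem of \citet{zc} from a comparison of the loss with the polynomial \eqref{eq:l0}. No finite-sample softmax expectation has to be evaluated, and the same argument covers context lengths linear in the dimension.

Like the original analysis, ours concerns a single layer trained on the population loss, with isotropic Gaussian features in large dimension. Uniqueness of the minimizer refers to the structured parameters, where training takes place. We have not optimized the constants, and we do not revisit the separate out-of-distribution bound that \citet{zc} give for the looped model.

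\appendix

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

Put $\bxi_i=\zb_i/\sigma$, whose law does not involve $\sigma$. For fixed $n$ and $d$, each derivative of each integrand in this paper is at most $B\exp(B\sum_i\|\bxi_i\|)$ for some $B$, locally uniformly in the parameters. All losses are therefore smooth, and we may differentiate under expectations.

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
By \eqref{eq:output}, the loss involves only $\Vb_{21}$ and $\Wb_{12}$, so the other blocks stay zero. Applying one orthogonal matrix $\Ub$ to all of $\bth_0,\zb_1,\dots,\zb_n$ preserves their joint law. Hence the loss is invariant under
\[
(\Vb_{21},\Wb_{12})\mapsto(\Ub\Vb_{21}\Ub^\top,\Ub\Wb_{12}\Ub^\top).
\]
A structured pair is fixed by these maps. At such a pair, both gradient blocks therefore commute with every $\Ub$, so they are multiples of $\Ib_d$. By the chain rule their traces are $\partial_{C_1}\tL$ and $-\partial_{C_2}\tL$. Dividing by $d$ identifies the multiples, and the lemma follows by induction on $t$.
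\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Below, $K,c,c'$ denote positive constants that depend only on $M$ and may change from line to line. We decrease $\epsilon_0$ and $h_0$ finitely many times, always in terms of $M$ alone.

\subsection{The loss is close to a sum of two squares}

Let $u_i=-\la\bxi_i,\bth_0\ra$, and define
\[
S(s)=\frac1n\sum_{i=1}^ne^{su_i},\qquad
\Tb(s)=\frac1n\sum_{i=1}^ne^{su_i}\bxi_i,\qquad
\rb=a\,\frac{\Tb(\sigma b)}{S(\sigma b)}-e^{-\sigma^2/2}\,\Tb(\sigma).
\]
At $\Cb=(Aa,b)^\top$, formula \eqref{eq:output} gives $\bth_1-\bth_{\mathrm{GD}}=A\sigma\rb$. Thus
\begin{equation}\label{eq:scale}
\tL(Aa,b)=A^2\sigma^2\,\ell(a,b,\sigma),\qquad\text{where }\ \ell=\EE\|\rb\|^2 .
\end{equation}
The function $\ell$ does not involve $\alpha$, and it is defined for all real $a,b,\sigma$.

\begin{lemma}\label{lem:approx}
On $[-M,M]^3$, every partial derivative of $\ell-\ell_0$ of order at most five is bounded in absolute value by $K\epsilon$.
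\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Condition on $(\bth_0,\bth^*)$ and put $\rho=\la\bth_0,\bth^*\ra$. Let $S_\infty,\Tb_\infty$ be the conditional means of $S,\Tb$. Define $\rb_\infty$ by using them in place of $S,\Tb$ in the formula for $\rb$.

\smallskip
\emph{The infinite context.} The $\bxi_i$ are i.i.d.\ standard Gaussian vectors conditioned on the half-space $\la\bxi,\bth^*\ra>0$. Completing the square gives their moment generating function,
$\vb\mapsto2e^{\|\vb\|^2/2}\Phi(\la\vb,\bth^*\ra)$. Its value and gradient at $-s\bth_0$ are
\[
S_\infty(s)=2e^{s^2/2}\Phi(-s\rho),\qquad
\Tb_\infty(s)=2e^{s^2/2}\big[\phi(s\rho)\bth^*-s\Phi(-s\rho)\bth_0\big].
\]
Consequently,
\begin{equation}\label{eq:rinf}
\rb_\infty=\Big[\frac{a\,\phi(\sigma b\rho)}{\Phi(-\sigma b\rho)}-2\phi(\sigma\rho)\Big]\bth^*-\sigma\big[ab-2\Phi(-\sigma\rho)\big]\bth_0 .
\end{equation}
So $\|\rb_\infty\|^2=F(a,b,\sigma,\rho)$ for a smooth function $F$ on $\RR^4$ that involves neither $n$ nor $d$. Since $2\phi(0)=\sqrt p$, we have $F(a,b,\sigma,0)=\ell_0$. Now $|\rho|\le1$, $\EE\rho=0$ and $\EE\rho^2=1/d$. For any derivative $\partial$ in $(a,b,\sigma)$ of order at most five, Taylor's theorem in $\rho$ therefore gives
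\begin{equation}\label{eq:overlap}
\big|\partial\,\EE\|\rb_\infty\|^2-\partial\ell_0\big|\le K/d .
\end{equation}

\emph{The sampling error.} For a random function $X$ of $(a,b,\sigma)$, write $X\prec\delta$ if, at each point of $[-M,M]^3$ and for each even $q$, the function and its derivatives up to order five have conditional $L^q$ norm at most $K_q\delta$. Here $K_q$ may depend only on $M$ and $q$. By the Leibniz rule and H\"older's inequality,
\begin{equation}\label{eq:product}
X\prec\delta\ \text{ and }\ Y\prec\delta'\quad\Longrightarrow\quad XY\prec\delta\delta'.
\end{equation}

Let $s$ stand for $\sigma$ or $\sigma b$, and let $\vb$ be a unit vector determined by $(\bth_0,\bth^*)$. Each $\bxi_i$ is a standard Gaussian vector up to sign, so $|u_i|$ and $|\la\bxi_i,\vb\ra|$ are half-normal. Hence $e^{su_i}\prec1$ and $e^{su_i}\la\bxi_i,\vb\ra\prec1$. Averaging, and applying Lemma~\ref{lem:mz} to each derivative, we get
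\[
S,\ S_\infty,\ \la\Tb_\infty,\vb\ra\prec1,\qquad
S-S_\infty,\ \la\Tb-\Tb_\infty,\vb\ra\prec n^{-1/2}.
\]
By Cauchy--Schwarz, $1/S(s)\le S(-s)$, so $1/S$ has bounded moments. Its derivatives are polynomials in $1/S$ and the derivatives of $S$. Thus $1/S\prec1$, and likewise $1/S_\infty\prec1$. Rule \eqref{eq:product} and the identity
\[
\frac{\Tb}{S}-\frac{\Tb_\infty}{S_\infty}=\frac{\Tb-\Tb_\infty}{S}-\frac{(S-S_\infty)\Tb_\infty}{S\,S_\infty}
\]
now yield $\la\rb_\infty,\vb\ra\prec1$ and $\la\rb-\rb_\infty,\vb\ra\prec n^{-1/2}$.

Choose an orthonormal basis $\vb_1,\dots,\vb_d$ with $\bth_0,\bth^*\in\operatorname{span}(\vb_1,\vb_2)$. By \eqref{eq:rinf}, $\rb_\infty$ lies in this plane, so
\[
\|\rb\|^2-\|\rb_\infty\|^2
=2\sum_{j=1}^2\la\rb_\infty,\vb_j\ra\la\rb-\rb_\infty,\vb_j\ra+\sum_{j=1}^d\la\rb-\rb_\infty,\vb_j\ra^2
\prec\frac1{\sqrt n}+\frac dn .
\]
Finally, $n^{-1/2}=\sqrt{(1/d)(d/n)}\le\epsilon$. Taking expectations and adding \eqref{eq:overlap} proves the lemma.
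\end{proof}

The derivative $\partial_b\ell_0$ has a factor $\sigma^2a$. The next lemma shows that the error has it too, which lets us treat small $a$ and small $\sigma$ uniformly. Write $\wb=(a,b)^\top$.

\begin{lemma}\label{lem:grad}
For $0<\sigma\le M$ and $\wb\in[0,M]^2$, we have $\partial_a\ell=2f_1$ and $\partial_b\ell=2\sigma^2af_2$, where
\begin{equation}\label{eq:f}
f_1=p(a-1)+\sigma^2b(ab-1)+e_1,\qquad f_2=ab-1+e_2,
\end{equation}
and both $\eb=(e_1,e_2)^\top$ and its Jacobian in $\wb$ have norm at most $K\epsilon$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Take $e_1=\frac12\partial_a(\ell-\ell_0)$, and let $D=\frac12\partial_b(\ell-\ell_0)$. If $a=0$ or $\sigma=0$, neither $\ell$ nor $\ell_0$ depends on $b$, so $D=0$. Also $D$ is even in $\sigma$, because replacing $\bth_0$ by $-\bth_0$ preserves the joint law and turns $\rb(a,b,\sigma)$ into $\rb(a,b,-\sigma)$. Taylor's formula in $\sigma$ and then in $a$ gives $D=\sigma^2ae_2$ with
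\[
e_2=\int_0^1\!\!\int_0^1(1-t)\,(\partial_a\partial_\sigma^2D)(t'a,b,t\sigma)\,\mathrm dt'\,\mathrm dt .
\]
The bounds follow from Lemma~\ref{lem:approx}.
\end{proof}

By \eqref{eq:scale}, the gradient and one step of \eqref{eq:gd} now take the following form, with $\tau=2h\sigma^2$:
\begin{equation}\label{eq:step}
\nabla\tL=2A\sigma^2\begin{pmatrix}f_1\\A\sigma^2af_2\end{pmatrix},\qquad
a\mapsto a-\tau f_1,\qquad b\mapsto b-\tau A^2\sigma^2af_2 .
\end{equation}

\subsection{An invariant trapezoid}

Put $a_0=1/M+1/(10M^4)$ and $k=M/a_0$. Then $a_0<0.51$ and $k\ge M\ge A$. On the strip $[0,a_0]\times[0,M]$ we have $\sigma^2b\le M^3$ and $ab-1\le1/(10M^3)$. So on this strip, for small $\epsilon_0$,
\begin{equation}\label{eq:strip}
p(1-a)\ge0.3,\qquad \sigma^2b(ab-1)\le0.1,\qquad f_1\le-0.1 .
\end{equation}
The trapezoid
\[
\cP=\{(a,b):\ b\ge0,\ \ M-b\ge0,\ \ M-a\ge0,\ \ ka-b\ge0\}\subset[0,M]^2
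\]
depends only on $M$. It contains the origin, and it has $\one$ in its interior.

\begin{lemma}\label{lem:trap}
For every $0<h\le h_0$, the step \eqref{eq:step} maps $\cP$ into itself.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trap}]
Call the four affine functions defining $\cP$ its slacks. One step changes each slack by a nonnegative multiple of the function $g$ in the table. The last column evaluates $g$, without the error $\eb$, on the side of $\cP$ where that slack vanishes.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|l}
\text{slack}&g&\text{value on the side when }\eb=\zero\\\hline
b&-f_2&1\\
M-b&f_2&Ma-1\ge Ma_0-1>0\\
M-a&f_1&p(M-1)+\sigma^2b(Mb-1)\ge M/\pi-M/4>0\\
ka-b&A^2\sigma^2af_2-kf_1&k\big[p(1-a)-(1-A^2/k^2)\,\sigma^2b(ab-1)\big]\ge0.2k
\end{array}
\]
The third row uses $b(Mb-1)\ge-1/(4M)$. The fourth uses $a=b/k\le a_0$ and \eqref{eq:strip}.

For small $\epsilon_0$, each $g$ is thus at least $c$ on its side, and it is $K$-Lipschitz on $\cP$. A point of $\cP$ with a small slack is close to the corresponding side. Hence there is $c'$ such that $g\ge0$ wherever the slack is at most $c'$, and such a slack does not decrease. A slack larger than $c'$ changes by at most $Kh$, so it stays positive if $h_0\le c'/K$.
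\end{proof}

\subsection{The minimizer and the linear rate}

\begin{lemma}\label{lem:eb}
Suppose $\Cb^*\in\cR_M$ is a critical point of $\tL$, with rescaled coordinates $\wb^*$. Then $\|\wb^*-\one\|\le K\epsilon$. Moreover, for some $\gamma>0$ depending only on $\alpha,\sigma,M$,
\begin{equation}\label{eq:eb}
\|\nabla\tL(\Cb)\|\ge\gamma\|\Cb-\Cb^*\|\qquad\text{for all }\Cb\in\cR_M .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:eb}]
Let $\fb=(f_1,f_2)^\top$. We have $\|\nabla\tL\|\ge\gamma'\|\fb\|$ on $\cR_M$ for some $\gamma'=\gamma'(\alpha,\sigma,M)>0$. For $a\ge a_0$ this is immediate from \eqref{eq:step}, and for $a\le a_0$ it holds because $|f_1|\ge0.1\ge c\|\fb\|$. In particular, $\fb(\wb^*)=\zero$.

Since $ab-1=b(a-1)+(b-1)$, we can rewrite \eqref{eq:f} as
\[
\fb=\Jb\,(\wb-\one+\tilde\eb),\qquad
\Jb=\begin{pmatrix}p+\sigma^2b^2&\sigma^2b\\ b&1\end{pmatrix},\qquad
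\tilde\eb=\Jb^{-1}\eb .
\]
Here $\det\Jb=p$, so the entries of $\Jb^{-1}$ are polynomials in $b$ and $\sigma$. Hence $\tilde\eb$ and its Jacobian have norm at most $K\epsilon\le1/2$. From $\fb(\wb^*)=\zero$ we get $\wb^*-\one=-\tilde\eb(\wb^*)$, which proves the first claim. It also gives
\[
K\|\fb(\wb)\|\ge\big\|\wb-\wb^*+\tilde\eb(\wb)-\tilde\eb(\wb^*)\big\|\ge\frac12\|\wb-\wb^*\|\ge\frac1{2M}\|\Cb-\Cb^*\|,
\]
which proves \eqref{eq:eb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cP_A=\{(Aa,b):(a,b)\in\cP\}\subset\cR_M$. By Lemma~\ref{lem:trap}, all iterates lie in $\cP_A$. This is the first conclusion.

The Hessian of $\tL$ has entries $\sigma^2\partial_a^2\ell$, $A\sigma^2\partial_a\partial_b\ell$ and $A^2\sigma^2\partial_b^2\ell$. By Lemma~\ref{lem:approx}, we may choose $h_0$ so that $\|\nabla^2\tL\|\le1/h_0$ on $\cR_M$. As $\cP_A$ is convex and invariant, Taylor's theorem gives
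\begin{equation}\label{eq:descent}
\tL\big(\Cb-h\nabla\tL(\Cb)\big)\le\tL(\Cb)-\frac h2\|\nabla\tL(\Cb)\|^2
\qquad(\Cb\in\cP_A,\ 0<h\le h_0).
\end{equation}
Let $\Cb^*$ minimize $\tL$ over the compact set $\cP_A$. Then for all $\Cb\in\cP_A$,
\begin{equation}\label{eq:sandwich}
\frac{h_0}2\|\nabla\tL(\Cb)\|^2\le\tL(\Cb)-\tL(\Cb^*)\le\frac1{2h_0}\|\Cb-\Cb^*\|^2 .
\end{equation}
Indeed, the left inequality follows from \eqref{eq:descent} with $h=h_0$, because that step stays in $\cP_A$. At $\Cb=\Cb^*$ it shows that $\nabla\tL(\Cb^*)=\zero$, and Taylor's theorem then gives the right inequality.

Lemma~\ref{lem:eb} now applies, and it yields $\|\Cb^*-(A,1)^\top\|\le M\|\wb^*-\one\|\le K\epsilon$. For small $\epsilon_0$, the point $\wb^*$ is interior to $\cP$, so $\Cb^*$ is a local minimizer of $\tL$. No other point of $\cR_M$ is a local minimizer, even for the restriction of $\tL$ to $\cR_M$. At any other point of $\cP_A$, arbitrarily short gradient steps lower the loss, by \eqref{eq:eb} and \eqref{eq:descent}. At a point of $\cR_M\setminus\cP_A$ we have $a<a_0$, and increasing $a$ lowers the loss by \eqref{eq:strip}. This is the second conclusion.

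Finally, decrease $\gamma$ if necessary so that $h_0\gamma<1$. Inserting \eqref{eq:eb} into both sides of \eqref{eq:sandwich} gives, on $\cP_A$,
\[
\frac{h_0\gamma^2}2\|\Cb-\Cb^*\|^2\le\tL(\Cb)-\tL(\Cb^*)\le\frac1{2h_0\gamma^2}\|\nabla\tL(\Cb)\|^2 .
\]
By the right inequality and \eqref{eq:descent}, each step multiplies $\tL-\tL(\Cb^*)$ by at most $1-\mu_1h$, where $\mu_1=h_0\gamma^2$. By the left inequality, and by \eqref{eq:sandwich} at $\Cb^{(0)}=\zero$,
\[
\|\Cb^{(t)}-\Cb^*\|^2\le\frac2{h_0\gamma^2}\,(1-\mu_1h)^t\,\frac{\|\Cb^*\|^2}{2h_0}.
\]
This is the third conclusion, with $\mu_2=1/(h_0\gamma)$.
\end{proof}

\begin{remark}\label{rem:large}
The iterates stay in the particular rectangle $\cR_2$ only under a numerical bound on $\alpha$. Take $\sigma=1$, $A>48$, $h\le1/96$ and $\epsilon$ small, and suppose that they do stay there. Lemma~\ref{lem:grad} does not involve $\alpha$, and it gives $0.1\le-f_1\le3$ and $-f_2\ge1/3$ on $[0,1/4]\times[0,2]$. Until $a$ first exceeds $1/4$, each step therefore raises $a$ by some $\Delta a\in[h/5,1/16]$ and raises $b$ by at least $A^2a\,\Delta a/9$. The steps starting from $a\in[1/8,1/4]$ raise $a$ by at least $1/16$ in total. So $b$ reaches $A^2/1152>2$, a contradiction.
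\end{remark}

\section{Technical lemma}\label{app:tech}

The following bound is a special case of the inequality of \citet{mz}.

\begin{lemma}\label{lem:mz}
Let $q\ge2$ be even and let $Y_1,\dots,Y_n\in L^q$ be i.i.d.\ real random variables. Then, for a constant $B_q$ depending only on $q$,
\[
\Big\|\frac1n\sum_{i=1}^n(Y_i-\EE Y_i)\Big\|_{L^q}\le\frac{B_q}{\sqrt n}\|Y_1\|_{L^q}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mz}]
Expand $\EE\big(\sum_i(Y_i-\EE Y_i)\big)^q$. A term vanishes if some index occurs in it exactly once. Each remaining term involves at most $q/2$ distinct indices, so there are at most $q^qn^{q/2}$ such terms. By H\"older's inequality, each is at most $(2\|Y_1\|_{L^q})^q$.
\end{proof}

\end{document}
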